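\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{A short proof of the asymptotic normality of minimum R\'enyi pseudodistance estimators in polytomous logistic regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castilla (2024) obtained the limit law of the minimum R\'enyi pseudodistance (RP) estimators in the polytomous logistic regression model by specializing a general theorem with seven regularity conditions. We give a short direct proof. It rests on one identity: the expected estimating function is a positive multiple of the difference between two values of the mean map of the model. No Hessian of the criterion has to be computed, and the only hypothesis is that the matrices in the statement are well defined. The identity also lets us prove the limit law for every global maximizer of the criterion, with no compactness assumption on the covariates or the parameter.
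\end{abstract}

\section{Introduction}

The polytomous logistic regression model (PLRM) is the usual way of relating a response with several unordered categories to a vector of covariates. Its maximum likelihood estimator (MLE) is sensitive to mislabeled responses, and robust substitutes were studied by Castilla et al.\ (2018) and Miron et al.\ (2022). Castilla (2024) proposed to minimize the R\'enyi pseudodistance (RP) of Jones et al.\ (2001), also called the $\gamma$-divergence. Her main result, Theorem 3 of that paper, states that these estimators are asymptotically normal with an explicit sandwich covariance.

That result is deduced from the theory of Castilla et al.\ (2022, Section 3) for independent, non-identically distributed observations. Written in full, this route needs the proofs of two general theorems, a verification of their seven conditions, and the expected Hessian of a quotient of power sums. Moreover, the consistency theorem used there provides some root of the estimating equations, whereas the estimator is defined as the maximizer of a non-concave function. The closest work to ours is that of Hung et al.\ (2018), on binary responses with i.i.d.\ covariates. They noticed that the criterion is a power of the model probability at a rescaled parameter, and found the sandwich by differentiating the score and showing that an extra term has mean zero. Eguchi (2024) develops this normalization systematically and includes the multiclass model.

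We take the rescaling from these authors, and then compute the expectation of the score \emph{before} differentiating it. The resulting identity shows at once that the score is unbiased, what its expected derivative is, and that the expected criterion is nonincreasing along each ray from the true parameter. Together with the classical Taylor argument of Cram\'er (1946), it replaces the whole route described above by the single page of Appendix \ref{app:local}. The only limit theorem needed there is Lyapunov's. Appendix \ref{app:global} adds the passage from a root to the global maximizer, which that route leaves open.

Section \ref{sec:model} fixes the notation. Section \ref{sec:RP} derives the identity and states the theorem, and Section \ref{sec:FR} comments on the method. The theorem is proved in Appendix \ref{app:proofs}, and its hypotheses are discussed in Appendix \ref{app:hyp}.

\section{Model formulation \label{sec:model}}

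Let $x_i=(1,x_{i1},\dots,x_{ik})^T$, $i\geq1$, be fixed covariates, and let $Y_i\in\{1,\dots,d+1\}$ be independent responses. Put $p=d(k+1)$. With $e_1,\dots,e_d$ the standard basis of $\R^d$, set $z_{ij}=e_j\otimes x_i$ for $j\leq d$ and $z_{i,d+1}=0$. Under the PLRM with parameter $\beta\in\R^p$, the event $Y_i=j$ has probability
\begin{align}\label{eq:PLRM}
\pi_{ij}(\beta)=\exp\{z_{ij}^T\beta-b_i(\beta)\},\qquad b_i(\beta)=\log\sum_{j=1}^{d+1}\exp(z_{ij}^T\beta).
\end{align}
The mean and covariance of $z_{iY_i}$ under this law are $\mu_i(\beta)=\nabla b_i(\beta)$ and $\Sigma_i(\beta)=\nabla^2b_i(\beta)$. In particular $b_i$ is convex, so the mean map is monotone:
\begin{align}\label{eq:mono}
(\beta-\beta')^T\{\mu_i(\beta)-\mu_i(\beta')\}\geq0 .
\end{align}
Probabilities and expectations refer to the true parameter $\beta^0$. For each $n$ the sample space is finite, so no questions of measurability or of differentiating an expectation arise.

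\section{Minimum RP estimation \label{sec:RP}}

Fix a tuning parameter $\alpha\geq0$ and write
\begin{align*}
\gamma=\frac{\alpha}{1+\alpha},\qquad \Gamma_i(\alpha,\beta)=\sum_{j}\pi_{ij}^{1+\alpha}(\beta),\qquad s_{ij}(\beta)=\frac{\pi_{ij}^{\alpha}(\beta)}{\Gamma_i(\alpha,\beta)^{\gamma}}.
\end{align*}

\begin{definition}
Let $m_i(\beta)=s_{iY_i}(\beta)/\alpha$ if $\alpha>0$, and $m_i(\beta)=\log\pi_{iY_i}(\beta)$ if $\alpha=0$. A minimum RP estimator $\widehat\beta_\alpha$ is any maximizer of $\sum_{i=1}^nm_i(\beta)$ over $\R^p$. It takes an arbitrary value when there is no maximizer.
\end{definition}

Raising (\ref{eq:PLRM}) to a power and normalizing only rescales the parameter. Thus
\begin{align*}
q_{ij}(\beta):=\frac{\pi_{ij}^{1+\alpha}(\beta)}{\Gamma_i(\alpha,\beta)}=\pi_{ij}(\beta+\alpha\beta),\qquad s_{ij}=q_{ij}^{\gamma}\in(0,1].
\end{align*}
Since $\nabla\log q_{ij}=(1+\alpha)\{z_{ij}-\mu_i(\beta+\alpha\beta)\}$, the estimating equations are $\sum_{i=1}^n\Psi_i(\beta)=0$, where, for every $\alpha\geq 0$,
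\begin{align}\label{eq:score}
\Psi_i(\beta):=\nabla m_i(\beta)=s_{iY_i}(\beta)\{z_{iY_i}-\mu_i(\beta+\alpha\beta)\}.
\end{align}
In the expectation of (\ref{eq:score}), category $j$ receives the weight $\pi_{ij}(\beta^0)s_{ij}(\beta)$. As a function of $j$, this is proportional to $\exp\{z_{ij}^T(\beta^0+\alpha\beta)\}$, so the normalized weights are $\pi_{ij}(\beta^0+\alpha\beta)$. This proves the identity on which the paper rests.

\begin{proposition}
For every $\beta\in\R^p$,
\begin{align}\label{eq:key}
\E\,\Psi_i(\beta)=\E[s_{iY_i}(\beta)]\,\big\{\mu_i(\beta^0+\alpha\beta)-\mu_i(\beta+\alpha\beta)\big\}.
\end{align}
\end{proposition}

\subsection{Asymptotic distribution}

Suppressing the argument $\beta$, put
\begin{align*}
u_{ij}=z_{ij}-\mu_i,\qquad \xi_i(\alpha)=\sum_j\pi_{ij}^{1+\alpha}u_{ij},\qquad J_i(\alpha)=\sum_j\pi_{ij}^{1+\alpha}u_{ij}u_{ij}^T .
\end{align*}
Castilla (2024) writes $\xi_i$ and $J_i$ in terms of the matrix $\Delta^*$ formed by the first $d$ rows of $\mathrm{diag}(\pi_i)-\pi_i\pi_i^T$. The definitions agree, because the $j$-th column of $\Delta^*\otimes x_i$ is $\pi_{ij}u_{ij}$. Her two matrices are
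\begin{align*}
\Phi_{n,\alpha}(\beta)&=\frac1n\sum_{i=1}^n\frac{1}{\Gamma_i(\alpha)^{\gamma}}\left[J_i(\alpha)-\frac{\xi_i(\alpha)\xi_i^T(\alpha)}{\Gamma_i(\alpha)}\right],\\
\Omega_{n,\alpha}(\beta)&=\frac1n\sum_{i=1}^n\frac{1}{\Gamma_i(\alpha)^{2\gamma}}\left[J_i(2\alpha)-\frac{\xi_i(2\alpha)\xi_i^T(\alpha)+\xi_i(\alpha)\xi_i^T(2\alpha)}{\Gamma_i(\alpha)}+\frac{\Gamma_i(2\alpha)}{\Gamma_i(\alpha)^2}\,\xi_i(\alpha)\xi_i^T(\alpha)\right].
\end{align*}

\begin{theorem}\label{th:main}
Let $\alpha\geq0$. Suppose that the functions $\Phi_\alpha(\beta)=\lim_n\Phi_{n,\alpha}(\beta)$ and $\Omega_\alpha(\beta)=\lim_n\Omega_{n,\alpha}(\beta)$ are well defined on $\R^p$ and that $\Phi_\alpha(\beta^0)$ is invertible. Then
\begin{align}\label{eq:CLT}
\sqrt n\,(\widehat\beta-\beta^0)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\left(0,\ \Phi_\alpha^{-1}(\beta^0)\,\Omega_\alpha(\beta^0)\,\Phi_\alpha^{-1}(\beta^0)\right)
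\end{align}
in each of the following cases:
\begin{enumerate}
\item[(i)] $\widehat\beta$ is any $\sqrt n$-consistent root of the estimating equations;
\item[(ii)] $\widehat\beta=\widehat\beta_\alpha$ is any minimum RP estimator.
\end{enumerate}
Such roots and maximizers exist with probability tending to one.
\end{theorem}

The proof uses the limits only at $\beta^0$ and, for $\Phi_\alpha$, at $0$. One may also read the original statement as assuming the limits at $\beta^0$ alone, together with the regularity conditions of the general theory. Appendix \ref{app:hyp} shows that the same proof gives both (i) and (ii) under that reading.

\section{Final remarks \label{sec:FR}}

The argument is short because the PLRM is closed under taking powers and products of its probabilities, up to normalization. Powers give the score (\ref{eq:score}) and products give its mean (\ref{eq:key}). The proof also yields compact forms of the summands of $\Phi_{n,\alpha}$ and $\Omega_{n,\alpha}$, which may be convenient for Wald-type tests. They are, respectively,
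\begin{align*}
\sum_j\pi_{ij}s_{ij}\,v_{ij}v_{ij}^T\quad\text{and}\quad\sum_j\pi_{ij}s_{ij}^2\,v_{ij}v_{ij}^T,\qquad v_{ij}=z_{ij}-\mu_i(\beta+\alpha\beta).
\end{align*}
For $\alpha=0$ both equal $\Sigma_i(\beta)$, and (\ref{eq:CLT}) is the usual limit law of the MLE.

\appendix
\section{Proof of results \label{app:proofs}}

Write $\Phi=\Phi_\alpha(\beta^0)$, $\Omega=\Omega_\alpha(\beta^0)$ and
\begin{align*}
Z_n(h)=\sum_{i=1}^n\{m_i(\beta^0+h/\sqrt n)-m_i(\beta^0)\},\qquad U_n=\nabla Z_n(0)=\frac1{\sqrt n}\sum_{i=1}^n\Psi_i(\beta^0).
\end{align*}
The letter $C$ denotes constants that do not depend on $n$, $i$, $\beta$, $h$ or the responses.

\subsection{Proof of Theorem \ref{th:main}(i) \label{app:local}}

\paragraph{The two matrices.} At $\beta=\beta^0$ the braces in (\ref{eq:key}) vanish. Hence $\E\Psi_i(\beta^0)=0$, and only the braces need to be differentiated. Their derivative is $\{\alpha-(1+\alpha)\}\Sigma_i(\beta^0+\alpha\beta^0)$. So, with all quantities evaluated at $\beta^0$,
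\begin{align*}
-\E\nabla\Psi_i=\Gamma_i(\alpha)^{1-\gamma}\,\Sigma_i(\beta^0+\alpha\beta^0)=\Gamma_i(\alpha)^{1-\gamma}\left[\frac{J_i(\alpha)}{\Gamma_i(\alpha)}-\frac{\xi_i(\alpha)\xi_i^T(\alpha)}{\Gamma_i(\alpha)^2}\right].
\end{align*}
The last step holds because $\xi_i(\alpha)/\Gamma_i(\alpha)$ and $J_i(\alpha)/\Gamma_i(\alpha)$ are the first two moments of $u_{ij}$ under the weights $q_{ij}$. For the same reason, (\ref{eq:score}) gives
\begin{align*}
\E\Psi_i\Psi_i^T=\Gamma_i(\alpha)^{-2\gamma}\sum_j\pi_{ij}^{1+2\alpha}\left(u_{ij}-\frac{\xi_i(\alpha)}{\Gamma_i(\alpha)}\right)\left(u_{ij}-\frac{\xi_i(\alpha)}{\Gamma_i(\alpha)}\right)^T .
\end{align*}
These are the summands of $\Phi_{n,\alpha}(\beta^0)$ and, after multiplying out, of $\Omega_{n,\alpha}(\beta^0)$. Being an invertible limit of positive semidefinite matrices, $\Phi$ is positive definite.

\paragraph{The remainders.} By (\ref{eq:score}), each entry of $\nabla^rm_i$ is a product of $r$ coordinates of $x_i$ and a fixed polynomial in $s_{iY_i}$, the $q_{ij}$ and the indicators of $Y_i=j$. All these variables lie in $[0,1]$, so
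\begin{align}\label{eq:der}
\|\nabla^rm_i(\beta)\|\leq C\|x_i\|^r,\qquad r=1,2,3.
\end{align}
Put $\varepsilon_{n,r}=\sum_{i\leq n}(\|x_i\|/\sqrt n)^r$. At $\beta=0$ all categories are equally likely, so the trace of $\Phi_{n,\alpha}(0)$ is a fixed positive multiple of $\varepsilon_{n,2}$. Hence $\varepsilon_{n,2}$ converges. This forces $\|x_n\|^2/n\to0$, then $\max_{i\leq n}\|x_i\|/\sqrt n\to0$, and so $\varepsilon_{n,r}\to0$ for $r>2$.

By (\ref{eq:der}), $\varepsilon_{n,3}\to0$ is Lyapunov's condition for $U_n$, and therefore
\begin{align}\label{eq:U}
U_n\xrightarrow{\mathcal L}\mathcal N(0,\Omega).
\end{align}
The matrix $\nabla^2Z_n(0)$ has mean $-\Phi_{n,\alpha}(\beta^0)$, and its entries have variance at most $C\varepsilon_{n,4}$. Using (\ref{eq:der}) with $r=3$, we get for every $M$
\begin{align}\label{eq:H}
\E\sup_{\|h\|\leq M}\|\nabla^2Z_n(h)+\Phi\|\leq\|\Phi_{n,\alpha}(\beta^0)-\Phi\|+C\varepsilon_{n,4}^{1/2}+CM\varepsilon_{n,3}\longrightarrow0 .
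\end{align}

\paragraph{Conclusion.} By (\ref{eq:H}), $Z_n(h)=h^TU_n-\frac12h^T\Phi h+o_P(1)$ uniformly on bounded sets. Since $U_n$ is tight and $\Phi$ is positive definite,
\begin{align}\label{eq:sphere}
\lim_{M\to\infty}\liminf_{n\to\infty}P\Big(\max_{\|h\|=M}Z_n(h)<0\Big)=1 .
\end{align}
As $Z_n(0)=0$, on this event $Z_n$ has a stationary point inside the sphere. So a root nearest to $\beta^0$ exists with probability tending to one and is $\sqrt n$-consistent. For any $\sqrt n$-consistent root $\widehat\beta$, put $\widehat h=\sqrt n(\widehat\beta-\beta^0)$. Then (\ref{eq:H}) gives $0=\nabla Z_n(\widehat h)=U_n-\Phi\widehat h+o_P(1)$, and (\ref{eq:CLT}) follows from (\ref{eq:U}). \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}(ii) \label{app:global}}

A maximizer is a root, so it suffices to show that maximizers exist and are $\sqrt n$-consistent. For $\alpha=0$ this follows from (\ref{eq:sphere}), because $Z_n$ is concave. Let $\alpha>0$ and $\rho=\min(\|h\|,\sqrt n)$. We claim that for all $K,B>0$ there is a $C$ with
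\begin{align}\label{eq:tail}
P(Z_n(h)\geq-B)\leq C\rho^{-K}\qquad\text{for all } n \text{ and } h\neq0 .
\end{align}
Two union bounds will then finish the proof. This plan follows Ibragimov and Has'minskii (1981). We also borrow the use of radial monotonicity from Mei et al.\ (2018), the comparison of second moment and mean from Bartlett and Mendelson (2006), and the counting of sign patterns from Vapnik and Chervonenkis (1971). No result of these works is needed.

\paragraph{The mean of $Z_n$.} Put $D_i(\theta)=\E\{m_i(\beta^0)-m_i(\beta^0+\theta)\}$. The two arguments of $\mu_i$ in (\ref{eq:key}) differ by $\beta^0-\beta$. By (\ref{eq:mono}), $D_i(t\theta)$ is therefore nondecreasing in $t\geq0$, and in particular $D_i\geq0$. By (\ref{eq:H}) and $\E U_n=0$,
\begin{align*}
\sum_{N<i\leq2N}D_i(u/\sqrt N)=\E Z_N(u)-\E Z_{2N}(\sqrt2\,u)\longrightarrow\tfrac12u^T\Phi u
\end{align*}
uniformly on bounded sets. Given $A>0$, choose $M$ and $N_0\geq1$ so that this sum is at least $A$ for $\|u\|=M$ and $N\geq N_0$. By monotonicity, $\sum_{N<i\leq2N}D_i(h/\sqrt n)\geq A$ whenever $N\geq\max(N_0,M^2n/\|h\|^2)$. At least $2\log_2\rho-C$ powers of two lie between this threshold and $n/2$. Adding the corresponding disjoint blocks gives
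\begin{align}\label{eq:drift}
\E Z_n(h)\leq C-2A\log_2\rho .
\end{align}

\paragraph{Proof of (\ref{eq:tail}).} Let $r=1/\gamma>1$ and $2\lambda=(r-1)/(r+1)$. For $a,c\in(0,1]$ and $0\leq t\leq1$, the point $w=(1-t)c+ta$ satisfies $w^{r-2}\geq w^{r-1}\geq(1-t)^{r-1}c^{r-1}$. Taylor's formula with integral remainder thus gives
\begin{align*}
a^r-c^r\geq rc^{r-1}\{(a-c)+2\lambda(a-c)^2\}.
\end{align*}
Take $a=s_{ij}(\beta)$ with $\beta=\beta^0+h/\sqrt n$, take $c=s_{ij}(\beta^0)$, and sum over $j$. The left side sums to $1-1=0$, and $c^{r-1}$ is proportional to $\pi_{ij}(\beta^0)$. Hence $X_i=s_{iY_i}(\beta)-s_{iY_i}(\beta^0)$ satisfies $\E X_i+2\lambda\E X_i^2\leq0$. As $|\lambda X_i|\leq1$,
\begin{align*}
\E e^{\lambda X_i}\leq1+\lambda\E X_i+\lambda^2\E X_i^2\leq e^{\lambda\E X_i/2}.
\end{align*}
Since $\sum_iX_i=\alpha Z_n(h)$, Markov's inequality bounds the probability in (\ref{eq:tail}) by $\exp\{\alpha\lambda(B+\frac12\E Z_n(h))\}$. Now apply (\ref{eq:drift}) with $A=K\log2/(\alpha\lambda)$.

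\paragraph{Existence and consistency.} Regard $s_{ij}=(1+\sum_{l\neq j}e^{(1+\alpha)w_l})^{-\gamma}$ as a function of the $d$ contrasts $w_l=(z_{il}-z_{ij})^T\beta$. Then
\begin{align*}
\alpha^{-1}|\partial s_{ij}/\partial w_l|=s_{ij}q_{il}\leq e^{-\alpha|w_l|},
\end{align*}
because $s_{ij}\leq\min(1,e^{-\alpha w_l})$ and $q_{il}\leq\min(1,e^{(1+\alpha)w_l})$. Cut $\R$ into $n$ intervals, on each of which $e^{-\alpha|w|}$ has integral $2/(\alpha n)$. Divide $\R^p$ into cells according to the signs $(+,0,-)$ of the $L\leq(d+1)^2n^2$ differences between a contrast and a cut point. Within a cell each $m_i$ varies by at most $2d/(\alpha n)$, so $Z_n$ varies by at most $B=2d/\alpha$.

There are at most $(2L+1)^p=O(n^{2p})$ cells. Indeed, a new hyperplane splits only the cells that it meets, each into at most three parts. So the maximal number of cells obeys $F(L,p)\leq F(L-1,p)+2F(L-1,p-1)$, and the bound follows by induction.

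Fix $\delta\in(0,1]$. In each cell that meets the region $\|h\|>\delta\sqrt n$, choose one nonrandom point of that region. Applying (\ref{eq:tail}) at these points with $K=4p+1$, we obtain
\begin{align*}
P\big(Z_n(h)\geq0\text{ for some }\|h\|>\delta\sqrt n\big)\leq Cn^{2p}(\delta\sqrt n)^{-4p-1}\longrightarrow0 .
\end{align*}
As $Z_n(0)=0$, the maximum of $Z_n$ is attained with probability tending to one, and any maximizer $\widehat h$ is $o_P(\sqrt n)$.

\paragraph{The rate.} Let $\widehat v$ be a point of $\mathbb Z^p$ nearest to $\widehat h$. We have $\nabla Z_n(\widehat h)=0$, and $\|\nabla^2Z_n\|\leq C\varepsilon_{n,2}\leq C$ by (\ref{eq:der}). Hence, for some constant $B$,
\begin{align}\label{eq:lattice}
Z_n(\widehat v)\geq Z_n(\widehat h)-B\geq-B .
\end{align}
Since $P(\|\widehat v\|>\sqrt n)\to0$, the bound (\ref{eq:tail}) with $K=p+1$ gives
\begin{align*}
\limsup_{n\to\infty}P(\|\widehat v\|>R)\leq C\sum_{v\in\mathbb Z^p,\ \|v\|>R}\|v\|^{-p-1},
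\end{align*}
which tends to $0$ as $R\to\infty$. Thus $\widehat h=O_P(1)$, and part (i) applies. \hfill$\square$

\section{Study of the hypotheses \label{app:hyp}}

If the limits are assumed only at $\beta^0$, some further condition is needed, even for the MLE.

\begin{example}\upshape
Take $\alpha=0$, $d=1$, $k=2$ and $\beta^0=(0,1,0)^T$. Let $x_i^T$ cycle through $(1,0,0)$, $(1,1,0)$, $(1,0,1)$, except that $x_i^T=(1,i,i^2)$ when $i$ is a power of two. The exceptional summands are $O(i^4e^{-i})$, so $\Phi=\Omega$ exists and is invertible. Suppose that (\ref{eq:CLT}) held for the MLE, and let $n$ run through the powers of two. With probability bounded away from zero we would have $Y_n=1$, $\|\widehat\beta\|\leq2$, and the last coordinate of $\widehat\beta$ below $-n^{-1/2}$. The log-likelihood at $\widehat\beta$ would then be at most $x_n^T\widehat\beta\leq2+2n-n^{3/2}$. For large $n$ this is less than its value $-n\log2$ at $\beta=0$, a contradiction.
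\end{example}

Suppose then that the limits exist at $\beta^0$, with $\Phi$ invertible, and assume the following conditions, which correspond to C5--C7 in Castilla et al.\ (2022):
\begin{enumerate}
\item[(a)] $\|\nabla^3m_i(\beta)\|\leq G_i$ on some ball $\|\beta-\beta^0\|\leq\delta$, where $n^{-1}\sum_{i\leq n}\E G_i=O(1)$;
\item[(b)] $W_i=\|\nabla^2m_i(\beta^0)\|$ satisfies $\sup_nn^{-1}\sum_{i\leq n}\E[W_i;W_i>T]\to0$ as $T\to\infty$;
\item[(c)] the vectors $\Psi_i(\beta^0)/\sqrt n$ satisfy Lindeberg's condition.
\end{enumerate}
The limit at $\beta=0$ was used only to obtain (\ref{eq:U}), (\ref{eq:H}) and (\ref{eq:lattice}). Now (\ref{eq:U}) follows from (c) and Lindeberg's theorem. Truncating at level $T$ and using (b), we get $\E\|\nabla^2Z_n(0)+\Phi\|\to0$. By (a),
\begin{align*}
\|\nabla^2Z_n(h)-\nabla^2Z_n(0)\|\leq C\|h\|\,n^{-3/2}\sum_{i\leq n}G_i\qquad\text{for }\|h\|\leq\delta\sqrt n .
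\end{align*}
So the left side of (\ref{eq:H}) tends to zero, and $\nabla^2Z_n=O_P(1)$ uniformly on $\|h\|\leq\delta\sqrt n$. Since $\widehat h=o_P(\sqrt n)$, inequality (\ref{eq:lattice}) holds with probability arbitrarily close to one when $B$ and $n$ are large, which is all the last step requires. Both parts of Theorem \ref{th:main} therefore hold under these conditions as well.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartlett, P. L. and Mendelson, S. (2006). Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 311--334.

Castilla, E. (2024). A new robust approach for the polytomous logistic regression model based on R\'enyi's pseudodistances. arXiv:2402.02867.

Castilla, E., Ghosh, A., Mart\'in, N. and Pardo, L. (2018). New robust statistical procedures for the polytomous logistic regression models. \emph{Biometrics}, 74, 1282--1291.

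Castilla, E., Jaenada, M. and Pardo, L. (2022). Estimation and testing on independent not identically distributed observations based on R\'enyi's pseudodistances. \emph{IEEE Transactions on Information Theory}, 68, 4588--4609. Conditions are numbered as in arXiv:2102.12282.

Cram\'er, H. (1946). \emph{Mathematical Methods of Statistics}. Princeton University Press.

Eguchi, S. (2024). Minimum gamma divergence for regression and classification problems. arXiv:2408.01893.

Hung, H., Jou, Z.-Y. and Huang, S.-Y. (2018). Robust mislabel logistic regression without modeling mislabel probabilities. \emph{Biometrics}, 74, 145--154.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika}, 88, 865--873.

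Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46, 2747--2774.

Miron, J., Poilane, B. and Cantoni, E. (2022). Robust polytomous logistic regression. \emph{Computational Statistics and Data Analysis}, 176, 107564.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16, 264--280.

\endgroup
\end{document}
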